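# Noise Limits of Observer Based Fault Reconstruction with Unknown Fault Bounds: A Derived Flag Criterion at Regular Operating Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost, under measurement noise of amplitude $N$, of making a nonlinear observer exact for all faults up to a bound $\rho$, or for faults with no known bound. Near an equilibrium, the cost is governed by an index $k$: the first level of the derived flag of the fault vector fields at which the linearization fails Hautus' test. Suppose that these fields depend only on the input and output, and that the flag has locally constant rank. For $1\le k<\infty$, an explicit sliding mode observer has error $O(N+\rho N^k)$ in healthy operation. Among all causal observers with a fixed exponential transient, error $O(N)$ is possible if and only if $\rho=O(N^{1-k})$. It is possible with no fault bound if and only if $k=\infty$. When the brackets of level $k$ can mask a steady offset, the term $\rho N^k$ is sharp for $N\ll\rho N^k\le1$. Under a stabilizability condition it is then sharp even for observers that converge only asymptotically, so that no gain adaptation law can remove it. The results are applied to a PEM fuel cell model.

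## I. INTRODUCTION

A fault diagnosis scheme has two duties. It must remain correct when a large fault occurs, and it must remain quiet when the plant is healthy and only the sensors are noisy. The first calls for high gains, and the second limits them. Since the size of a future fault is seldom known, it matters how much an overestimate costs, and whether the bound can be dropped altogether.

Sliding mode observers reconstruct faults from the equivalent output injection, as proposed in [2]. The scheme of [3] also estimates unknown parameters, but needs a bound on the fault. Adaptive super-twisting (STW) gains were developed in [4]. Liu, Laghrouche and Wack [1] used an adaptive STW observer to estimate states, parameters and faults of Lipschitz systems with unknown fault bounds. Their analysis is noise-free, their fault directions span a fixed subspace, and their parameter update uses a differentiator tuned with a known bound. The estimators of [5] account for noise, and are exact for faults that are polynomial in time. For pure differentiation, the conflict between exactness and noise was identified in [6], and optimal differentiators of every order are given in [7].

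On the structural side, [8] characterized the linear systems that have an unknown input observer. For nonlinear systems, [9] constructed decoupled observers under a Frobenius condition. Geometric conditions involving involutive closures were derived in [10] for smooth finite-dimensional residual generators, and state affine systems were treated in [11]. These nonlinear results concern observers of a prescribed form, so they leave open whether discontinuous or adaptive algorithms can do more. The observability theory of [12], [13] describes what can be recovered from noise-free outputs. None of these works determines how the best noise error of a nonlinear observer depends on the fault bound.

In this paper, that dependence is traced to Lie brackets. Two faults of size $\rho$ can oscillate inside the noise band and move the state along their bracket at speed $\rho N$. Two such motions can be combined again, at speed $\rho N^2$, and so on. The directions reached after $j$ rounds form level $j$ of Cartan's derived flag. Let $k$ be the first level that fails the test of [8] at an equilibrium. Three results are proved.

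1. For fault fields $\omega(y,u)$ with a flag of constant rank, a finite-dimensional observer has healthy error $O(N+\rho N^k)$ for small $N$ and $k\ge1$, without knowing $N$. The design is local in general, and holds on compact operating sets under a Lyapunov condition (Theorems 1, 2 and 4).
2. No causal observer with a fixed exponential transient keeps the error $O(N)$ beyond $\rho\sim N^{1-k}$. If a steady offset can be masked, $\rho N^k$ is the exact order for $N\ll\rho N^k\le1$. With stabilizability, this holds for adaptive observers too (Theorems 3 and 4).
3. For fields $\omega(y,u)$ or $G(x)$ whose Lie algebra has constant rank, a local exponential observer with error $O(N)$ and no fault bound exists if and only if $k=\infty$ (Theorem 5). Sufficiency is essentially the construction of [9]. The new part is necessity among all causal observers.

Several known ideas are used. Taking a valid signal as the noise is the argument of [6]. Evaluating a gain at a filtered output to avoid an integrability condition appears in [14]. Approximation of brackets by oscillations is classical [15]. Its cost in sub-Riemannian tubes depends on the length of a bracket [16], whereas noise defines a Euclidean tube and the number of rounds matters instead. The cancellation of errors in group commutators is borrowed from the Solovay–Kitaev algorithm [17].

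The theory is applied to the PEM fuel cell model of [1]. Near an operating point, the states, the stack current and the filtered air leak need no fault bound. When an inlet orifice fault acts together with the leak, its filtered value cannot be robustly reconstructed without one.

## II. PROBLEM FORMULATION

The plant is

$$\dot x=F(x,u)+G(x,u)f(t),\qquad y=Cx,\qquad y_m=y+\eta ,\tag{1}$$

where $x=(y,z)\in\mathbb R^p\times\mathbb R^{n-p}$, $n>p$, $C=[I_p\ \ 0]$, and $F=(F_1,F_2)$ and $G$ are smooth. The known input $u$ and the noise $\eta$ are locally Lipschitz, and $\|\eta\|\le N$. No bound is placed on $\dot\eta$. The fault $f(t)\in\mathbb R^r$ is smooth, with

$$\|f(t)\|\le\rho_1,\qquad\|\dot f(t)\|\le\rho_2.\tag{2}$$

The value $\rho_i=\infty$ means that the bound is finite but unknown.

Unknown constant parameters are included in $z$, with $\dot\theta=0$. Let $\mathcal X\subset\mathbb R^n$ be the subspace on which the parameter coordinates vanish, so that $F$ and the columns of $G$ take values in $\mathcal X$. The class of [1] corresponds to $G=\omega(y,u)$, whose $y$ and $z$ blocks are written $\omega_1,\omega_2$.

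Let $\mathcal B_0$ be the list of columns of $G$, and define

$$\mathcal B_{j+1}=\mathcal B_j\cup\{[X,Y]:X,Y\in\mathcal B_j\},\qquad \mathcal D_j(x,u)=\operatorname{span}\{X(x,u):X\in\mathcal B_j\},\tag{3}$$

where $[X,Y]=(\partial_xY)X-(\partial_xX)Y$. The spaces $\mathcal D_j$ form the *derived flag*. Their union $\mathcal D_\infty$ is the value of the Lie algebra generated by the fault fields. Let $W_j$ be the matrix whose columns are the fields in $\mathcal B_j$.

Fix an operating point $(x_0,u_0)$, with $x_0=(y_0,z_0)$ and $F(x_0,u_0)=0$, and put $A=\partial_xF(x_0,u_0)$. Following [8], a subspace $\mathcal W$ *passes the test* if

- **(H1)** $\mathcal W\cap\ker C=\{0\}$;
- **(H2)** there are no $s$ with $\operatorname{Re}s\ge0$ and complex $v\ne0$ such that $Cv=0$ and $(sI-A)v\in\mathcal W+i\mathcal W$.

**Definition 1.** The *index* $k$ is the least $j$ for which $\mathcal D_j(x_0,u_0)$ fails the test. If there is none, $k=\infty$.

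An *observer* is any causal map from $(u,y_m)$ to an estimate $\hat z$. It may be discontinuous, adaptive or infinite-dimensional. Fix a neighborhood $\Omega$ of $(x_0,u_0)$ and constants $M\ge1$, $a>0$.

**Definition 2.** Let $\eta=0$ and let $f$ range over (2). An observer is *uniformly exact* if

$$\|\hat z(t)-z(t)\|\le Me^{-at}\|z(0)-z_0\|\tag{4}$$

as long as $(x,u)$ has stayed in $\Omega$. It is *asymptotically exact* if $\hat z-z\to0$ along every trajectory that stays in $\Omega$.

The second notion permits any fault-dependent transient, and is the one appropriate to adaptive gains.

**Definition 3.** Let the plant be healthy, with $f=0$ and $(x,u)\equiv(x_0,u_0)$. The *noise floor* and the *steady noise floor* of an observer are

$$E(N)=\sup_{\|\eta\|\le N}\ \sup_{t\ge0}\|\hat z(t)-z_0\|,\qquad E_\infty(N)=\sup_{\|\eta\|\le N}\ \limsup_{t\to\infty}\|\hat z(t)-z_0\|.$$

An alarm threshold must exceed these levels to avoid false alarms. Below, $c$ and $\gamma$ are positive constants that may change from line to line. They never depend on $N$, $\rho_1$ or $\rho_2$.

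## III. SLIDING MODE OBSERVER DESIGN

In this section, $(y,u,z)$ stays in a compact set $\mathcal Y\times\mathcal U\times\mathcal Z$, and $\mathcal O$ is an open neighborhood of $\mathcal Y\times\mathcal U$. Fix a design order $d\in\{1,2,\dots,\infty\}$. For $d=\infty$, read $\mathcal D_{d-1}$ as $\mathcal D_\infty$, and read the powers $d$ and $d-1$ of a small number as zero.

**Assumption 1.** $G=\omega(y,u)$, and $\mathcal D_0,\dots,\mathcal D_{d-1}$ have constant dimension on $\mathcal O$. For $d=\infty$ this is required of $\mathcal D_\infty$ only.

**Assumption 2.** $F$ is globally Lipschitz in $z$, uniformly on $\mathcal O$. There are a smooth matrix $K(y,u)$, a matrix $P=P^T>0$ and $a>0$ such that, on $\mathcal O$ and for all $z,z'$,

$$[-K\ \ I]\,\mathcal D_{d-1}=0,\tag{5}$$

$$(z-z')^TP\,[-K\ \ I]\big(F(y,z,u)-F(y,z',u)\big)\le-2a\|z-z'\|_P^2 .\tag{6}$$

**Remark 1.** Assumption 2 says that $\dot{\hat z}=F_2+K(\dot y-F_1)$ would converge if $\dot y$ were available. The parameter update of [1] has this form. There the range of $\omega$ is a fixed subspace, so $\mathcal D_\infty=\mathcal D_0$. With a smooth adaptation gain and bounded $\mathcal O$, the Lyapunov inequality of [1, Theorem 1] gives (6). The setting of [1] is therefore a case of $d=\infty$.

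The difficulty is that $\int K(y)\,dy$ rectifies small fast oscillations, at a rate given by

$$\operatorname{curl}K(v,v')=(\partial_yK\cdot v)v'-(\partial_yK\cdot v')v .$$

The next lemma replaces $K$ by a gain whose curl is small near a movable anchor $\bar y$. It is proved in Appendix A.

**Lemma 1.** Under Assumptions 1 and 2, there are $r_0\in(0,1)$ and a smooth matrix $\tilde K(y,\bar y,u)$, defined near the set where $u\in\mathcal U$, $\operatorname{dist}(\bar y,\mathcal Y)\le2r_0$ and $\|y-\bar y\|\le2r_0$, such that on this set

$$\tilde K\omega_1(y,u)=\omega_2(y,u),\qquad\tilde K(\bar y,\bar y,u)=K(\bar y,u),\qquad\|\operatorname{curl}\tilde K\|\le\gamma\|y-\bar y\|^{d-1}.\tag{7}$$

Since $\tilde K-K=O(\|y-\bar y\|)$, we may reduce $r_0$ so that (6) holds with $\tilde K$ in place of $K$ and $a$ in place of $2a$.

Let $\hat y$ be a locally Lipschitz estimate of $y$, supplied by a prefilter. The proposed observer is

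$$\dot{\hat z}=F_2(\hat y,\hat z,u)+\tilde K(\hat y,\bar y,u)\big(\dot{\hat y}-F_1(\hat y,\hat z,u)\big),\tag{8}$$

$$\dot{\bar y}=\|\dot{\hat y}\|\,\chi(\|e\|)\frac{e}{\|e\|},\qquad e=\hat y-\bar y,\qquad e(0)=0.\tag{9}$$

Here $\chi(s)=(s/r_0)^{d-1}$ for $2\le d<\infty$, and $\chi(s)=\max\{0,2s/r_0-1\}$ for $d=\infty$. The right side of (9) is locally Lipschitz in $e$. For $d=1$, put $\bar y=\hat y$ and $\chi=1$. For $d\ge2$ the anchor follows large motions of $\hat y$ and almost ignores chattering.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\|\hat y-y\|\le\nu\le r_0/8$. Then

$$\|\hat z(t)-z(t)\|\le Me^{-at}\|\hat z(0)-z(0)\|+\gamma\nu+\gamma\nu\int_0^te^{-a(t-\tau)}\big(\|\dot y\|+\|\dot u\|+\nu^{d-1}\|\dot{\hat y}\|\big)d\tau,\tag{10}$$

where $M$ and $\gamma$ do not depend on $f$, $\hat y$ or $\nu$.

*Proof.* We first bound the motion of the anchor. Almost everywhere, $\frac d{dt}\|e\|\le\|\dot{\hat y}\|(1-\chi(\|e\|))$, so $\|e\|\le r_0$. Put $D=\max\{\|y-\bar y\|,3\nu\}\le2r_0$.

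Where $\|y-\bar y\|>3\nu$, we have $\|e\|>2\nu$. Hence $e^T(y-\bar y)\ge\|e\|^2/2$ and $\|y-\bar y\|\le3\|e\|/2$, which give $\dot D\le\|\dot y\|-\|\dot{\bar y}\|/3$. Elsewhere $\|e\|\le4\nu$, and $\dot D=0$ almost everywhere. In both cases,

$$\|\dot{\bar y}\|\le3\|\dot y\|+\chi(4\nu)\|\dot{\hat y}\|-3\dot D,\qquad\chi(4\nu)\le\gamma\nu^{d-1}.\tag{11}$$

Next, suppress the arguments $\bar y,u$ and write $\mathcal F=F_2-\tilde KF_1$. The first identity in (7) eliminates the fault:

$$\dot z=\mathcal F(y,z)+\tilde K(y)\dot y,\qquad\dot{\hat z}=\mathcal F(\hat y,\hat z)+\tilde K(\hat y)\dot{\hat y}.$$

Let $\delta=\hat y-y$, $y_\lambda=y+\lambda\delta$ and $\Theta=\int_0^1\tilde K(y_\lambda)\delta\,d\lambda$, so that $\|\Theta\|\le\gamma\nu$. Differentiating $\tilde K(y_\lambda)\dot y_\lambda$ in $\lambda$ and $\Theta$ in $t$ gives

$$\tilde K(\hat y)\dot{\hat y}-\tilde K(y)\dot y-\dot\Theta=\int_0^1\Big[\operatorname{curl}\tilde K(\delta,\dot y_\lambda)-\big(\partial_{\bar y}\tilde K\cdot\dot{\bar y}+\partial_u\tilde K\cdot\dot u\big)\delta\Big]d\lambda .\tag{12}$$

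By (7), the curl at $y_\lambda$ has norm at most $\gamma(\|e\|+\nu)^{d-1}$. By (9),

$$(\|e\|+\nu)^{d-1}\|\dot{\hat y}\|\le\gamma\big(\|\dot{\bar y}\|+\nu^{d-1}\|\dot{\hat y}\|\big).$$

Set $\zeta=\hat z-z-\Theta$. The Lipschitz property and the compactness of $\mathcal Z$ give

$$\mathcal F(\hat y,\hat z)-\mathcal F(y,z)=\mathcal F(\hat y,z+\zeta)-\mathcal F(\hat y,z)+O(\nu).$$

Combining this with (6) and (12),

$$\frac d{dt}\|\zeta\|_P\le-a\|\zeta\|_P+\gamma_0\nu\big(1+\|\dot y\|+\|\dot u\|+\|\dot{\bar y}\|+\nu^{d-1}\|\dot{\hat y}\|\big).$$

Finally, take the Lyapunov function $V=\|\zeta\|_P+3\gamma_0\nu D$. By (11),

$$\dot V\le-aV+\gamma\nu\big(1+\|\dot y\|+\|\dot u\|+\nu^{d-1}\|\dot{\hat y}\|\big).$$

Integration gives (10), with $M^2$ the condition number of $P$. ∎

Thus the speed of the prefilter enters the error only with the weight $\nu^d$. Choose $\lambda_0$ such that $\|\dot y\|\le\lambda_0(1+\|f\|)$ on the operating set. Take as prefilter the Filippov solution of

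$$\dot{\hat y}=-2\lambda_0(1+\rho_1)\frac{\hat y-y_m}{\|\hat y-y_m\|},\qquad\hat y(0)=y_m(0).\tag{13}$$

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $N\le r_0/16$. For $\|f\|\le\rho_1<\infty$, the observer (8), (9), (13) satisfies

$$\|\hat z(t)-z(t)\|\le Me^{-at}\|\hat z(0)-z(0)\|+\gamma N\Big(1+\operatorname*{ess\,sup}_{[0,t]}(\|f\|+\|\dot u\|)\Big)+\gamma\rho_1N^d .\tag{14}$$

If $d=\infty$, the choice $\hat y=y_m$ gives (14) without its last term, for every fault.

*Proof.* Let $\delta=\hat y-y$. When $\|\delta\|>2N$, the cosine of the angle between $\delta$ and $\hat y-y_m=\delta-\eta$ exceeds $1/2$. Then $\frac d{dt}\|\delta\|\le-\lambda_0(1+\rho_1)+\|\dot y\|\le0$. Hence $\|\delta\|\le2N$ at all times. Also $\|\dot{\hat y}\|\le2\lambda_0(1+\rho_1)$, and (14) follows from Theorem 1 with $\nu=2N$. For $d=\infty$, the bound (10) does not contain $\dot{\hat y}$. ∎

**Remark 2.** Other prefilters may be used. The STW differentiator tuned for $\|\ddot y\|\le L$ achieves $\|\hat y-y\|\le\gamma N$ and $\|\dot{\hat y}-\dot y\|\le\gamma\sqrt{LN}$ after a finite time [6], [18]. If (8), (9) are started after that time, the last term of (14) becomes $\gamma\sqrt L\,N^{d+1/2}$. For $1\le\rho_1^2\le\rho_2$ and $\|\dot u\|\le1$, one may take $L=\gamma\rho_2$.

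## IV. LIMITS OF GAIN ADAPTATION

We now return to a general $G(x,u)$. Fix a finite level $j$ at which $\mathcal D_j(x_0,u_0)$ fails the test. The following two assumptions are used only where stated.

**Assumption 3 (a steady offset can be masked).** There is a smooth curve $(\xi_\varepsilon,w_\varepsilon)$ with $(\xi_0,w_0)=(x_0,0)$ and $\partial_\varepsilon\xi_\varepsilon|_{\varepsilon=0}\ne0$, such that

$$C\xi_\varepsilon=y_0,\qquad F(\xi_\varepsilon,u_0)+W_j(\xi_\varepsilon,u_0)w_\varepsilon=0 .$$

**Assumption 4.** The pair $(A,W_j(x_0,u_0))$, restricted to $\mathcal X$, is stabilizable.

Assumption 3 implies that (H2) fails at $s=0$. The converse follows from the implicit function theorem when $(z,w)\mapsto F+W_jw\in\mathcal X$ is a submersion at the operating point. Assumption 4 holds whenever the healthy plant, with its parameters fixed, is exponentially stable.

In the rest of this section, put $x_0=0$. In Lemma 2 and Theorem 3, $u\equiv u_0$ and $W=W_j$. The lemma shows that a real fault can imitate inputs along all the brackets in $\mathcal B_j$. It is proved in Appendix B.

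**Lemma 2.** Given $\gamma_1$ and $T<\infty$, there are $R$ and $\gamma$ with the following property. Let $1/h$ be an integer, let $Rh\le\varepsilon\le1/R$, and let smooth curves $\xi,w$ on $[0,T+1)$ satisfy

$$\|\xi\|,\|w\|\le\gamma_1\varepsilon,\qquad\dot\xi\in\mathcal X,\qquad\|\dot\xi-F(\xi)-W(\xi)w\|\le\gamma_1h.\tag{15}$$

Then there is a smooth fault such that the solution of (1) with $x(0)=\xi(0)$ satisfies, on $[0,T]$,

$$\|x-\xi\|\le\gamma h,\qquad\|f\|\le\gamma\varepsilon h^{-j},\qquad\|\dot f\|\le\gamma\varepsilon^2h^{-2j-1}.\tag{16}$$

Under Assumption 4, the same holds with $T=\infty$.

**Theorem 3.** Let $\mathcal D_j(x_0,u_0)$ fail the test, and fix $\Omega,M,a$. For $N>0$ and $\rho_1,\rho_2\in(0,\infty]$, put

$$\beta=\min\{1,\ \rho_1N^j,\ \sqrt{\rho_2}\,N^{j+1/2}\}.$$

There are $c,R_0>0$ such that the following holds whenever $\beta\ge R_0N$.

(i) Every uniformly exact observer has $E(N)\ge c\sqrt{N\beta}$. Under Assumption 3, it has $E(N)\ge c\beta$.

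(ii) Let Assumption 4 hold, and suppose that (H1) fails, or that (H2) fails with $\operatorname{Re}s=0$. Then every asymptotically exact observer has $E_\infty(N)\ge c\sqrt{N\beta}$. Under Assumption 3, it has $E_\infty(N)\ge c\beta$.

*Proof.* Choose $T\ge2$ with $Me^{-aT}\le1/4$. Let $h\le\varepsilon\le1$ be small numbers, fixed below, and put $\delta=\sqrt{\varepsilon h}$. Then $h\le\delta\le\varepsilon$ and $\delta^2\le h$. In each case we construct a reference satisfying (15) and $\|C\xi\|\le\gamma_1h$, with $\gamma_1$ independent of $h$ and $\varepsilon$.

*Case 1: (H1) fails.* There is a field $B=W\bar w$, with $\bar w$ constant, such that $b=B(0)$ is a unit vector and $Cb=0$. Write $e^{\sigma B}$ for its flow, and put

$$\sigma=\delta\sin(\delta t/h),\qquad\xi=e^{\sigma B}(0)+h\big(1-\cos(\delta t/h)\big)Ab,\qquad w=\dot\sigma\bar w .$$

Then $|\dot\sigma|\le\varepsilon$ and $\xi=\sigma b+O(h)$. Consequently $F(\xi)=\sigma Ab+O(h)$, while

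$$\dot\xi=\dot\sigma B(e^{\sigma B}(0))+\sigma Ab=W(\xi)w+\sigma Ab+O(h).$$

So (15) holds for all $t\ge0$. Moreover $\xi(0)=0$, and $\|\xi\|=\delta+O(h)$ at $t_*=\pi h/(2\delta)\le T$.

*Case 2: (H2) fails.* Write $(sI-A)v=W(0)\bar w$ with $Cv=0$. Rescale $(v,\bar w)$ by a complex number so that $\|\operatorname{Re}v\|=\max_\varphi\|\operatorname{Re}(e^{i\varphi}v)\|=1$. Put

$$(\xi,w)=\delta\operatorname{Re}\big(e^{s(t-T)}(v,\bar w)\big).$$

This solves the linearized equation, so the defect in (15) is $O(\delta^2)=O(h)$ on $[0,T+1]$. If $\operatorname{Re}s=0$, this is true for all $t\ge0$. Also $C\xi=0$, $\|\xi(0)\|\le\delta$, and $\|\xi\|=\delta$ at $t_*=T$.

*Case 3: Assumption 3 holds.* Take the constant reference $(\xi_\varepsilon,w_\varepsilon)$ and $t_*=T$. Here $\|\xi\|\ge c\varepsilon$.

Apply Lemma 2. First choose $h$ between $c'N/2$ and $c'N$, with $1/h$ an integer and $c'$ so small that (16) gives $\|Cx\|\le N$. Then choose $\varepsilon=c''\beta$, with $c''$ so small that $\varepsilon\le1/R$, the trajectory stays in $\Omega$, and (16) implies (2). Finally, choose $R_0$ large. This makes $N$ as small, and $\varepsilon/h$ as large, as needed.

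The output of this faulty trajectory is also a measurement of the healthy plant, with noise $\eta=Cx$. The observer returns the same estimate in both situations. By (4),

$$\|\hat z(t_*)\|\ge\|z(t_*)\|-Me^{-at_*}\|z(0)\|\ge\tfrac34\|\xi(t_*)\|-\gamma h .$$

This is at least $c\sqrt{N\beta}$ in Cases 1 and 2, and at least $c\beta$ in Case 3. By causality, the noise may be held constant after $T$. This proves (i).

In (ii), the reference is periodic or constant, and Lemma 2 applies on $[0,\infty)$. Choose $h$ and $\varepsilon$ in the same way. Since $\hat z-z\to0$, we obtain $\limsup\|\hat z\|\ge\|\xi(t_*)\|-\gamma h$. ∎

The upper and lower bounds can now be compared. Let $E^*(\rho,N)$ be the infimum of $E(N)$ over all observers that are uniformly exact for $\rho_1=\rho$, $\rho_2=\infty$.

**Theorem 4.** Let $G=\omega(y,u)$ and $1\le k<\infty$. Let $\mathcal D_0,\dots,\mathcal D_{k-1}$ have constant dimension near the operating point. There are $\Omega,M,a$ and $N_0>0$, independent of $\rho$, such that for $0<N\le N_0$:

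(i) $E^*(\rho,N)\le\gamma(N+\rho N^k)$. This bound is achieved by (8), (9), (13), which do not use $N$.

(ii) As $N\to0$, with $\rho$ allowed to depend on $N$,

$$E^*(\rho,N)=O(N)\quad\Longleftrightarrow\quad\rho=O(N^{1-k}).$$

(iii) If Assumption 3 holds at level $k$, then

$$c\,\rho N^k\le E^*(\rho,N)\le\gamma\,\rho N^k\qquad\text{whenever }R_0N\le\rho N^k\le1 .$$

If Assumption 4 also holds at level $k$, the same two bounds hold for the infimum of $E_\infty(N)$ over all asymptotically exact observers.

*Proof.* We verify Assumption 2 with $d=k$. By (H1) and constant rank, $\mathcal D_{k-1}$ is locally the graph of a smooth matrix $K_0(y,u)$ over $C\mathcal D_{k-1}$. Let $\Pi^\perp(y,u)$ be the orthogonal projector onto the complement of $C\mathcal D_{k-1}$. Every $K=K_0+K_1\Pi^\perp$ satisfies (5).

Partition $A$ according to $(y,z)$. For $v=(0,\zeta)$, the inclusion in (H2) reads

$$\Pi^\perp A_{12}\zeta=0,\qquad(A_{22}-K_0A_{12})\zeta=s\zeta .$$

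So (H2) says that the pair $(A_{22}-K_0A_{12},\Pi^\perp A_{12})$ is detectable. Choose a constant $K_1$ for which $A_{22}-KA_{12}$ is Hurwitz at the operating point, and let $P$ solve its Lyapunov equation.

Replace $F$ by $Ax+\psi(z/\epsilon)(F-Ax)$, where $\psi$ is a smooth cutoff equal to one on the unit ball. Let $\mathcal O$ be the ball of radius $\epsilon^2$ about $(y_0,u_0)$. The plant is unchanged for $\|z\|\le\epsilon$. On $\mathcal O$, and for all $z$, the new $\partial_zF$ is within $O(\epsilon)$ of its value at the operating point. Hence (6) holds for small $\epsilon$. Theorem 2, with $\hat z(0)=z_0$, gives (4) and part (i).

Part (i) gives one implication in (ii). Conversely, suppose that $\rho N^{k-1}\to\infty$ along a sequence $N\to0$. Then $\beta/N\to\infty$ at level $k$, and Theorem 3 gives $E^*/N\ge c\sqrt{\beta/N}\to\infty$. Part (iii) follows from (i) and Theorem 3, because uniform exactness implies asymptotic exactness. ∎

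**Theorem 5.** Let $G=\omega(y,u)$ or $G=G(x)$, and let $\mathcal D_\infty$ have constant dimension near the operating point. The following are equivalent.

(a) For some $\Omega,M,a$, there is an observer that is uniformly exact for $\rho_1=\rho_2=\infty$ and has $E(N)=O(N)$ as $N\to0$.

(b) $\mathcal D_\infty(x_0,u_0)$ passes the test, that is, $k=\infty$.

*Proof.* If $k<\infty$, Theorem 3 with $\beta=1$ gives $E(N)\ge c\sqrt N$ for small $N$. So (a) implies (b).

Assume (b). For $G=\omega(y,u)$, verify Assumption 2 with $d=\infty$ as in the previous proof, and apply Theorem 2.

For $G=G(x)$, we use the decoupling of [9]. By Frobenius' theorem, $\mathcal D_\infty=\ker\partial_x\vartheta$ for a local submersion $\vartheta$. By (H1), the outputs can be split as $y=(y_a,y_b)$ so that $(\vartheta,y_a)$ is a chart. In this chart,

$$\dot\vartheta=\bar F(\vartheta,y_a,u),\qquad y_b=\bar h(\vartheta,y_a).$$

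Suppose that $(\partial_\vartheta\bar F,\partial_\vartheta\bar h)$ has an unobservable eigenvector with eigenvalue $s$. Lift it to a vector $v$ with zero $y_a$ component. Then $Cv=0$ and $\partial_x\vartheta\,(sI-A)v=0$, so (H2) forces $\operatorname{Re}s<0$. The pair is therefore detectable. Choose $L$ with $\partial_\vartheta\bar F-L\partial_\vartheta\bar h$ Hurwitz, and set

$$\dot{\hat\vartheta}=\bar F(\hat\vartheta,y_{m,a},u)+L\big(y_{m,b}-\bar h(\hat\vartheta,y_{m,a})\big),\qquad\hat\vartheta(0)=\vartheta(y_m(0),z_0).$$

After the nonlinear remainders are cut off as above, the error equation is a contraction perturbed by $O(N)$, and it does not contain $f$. Read $\hat z$ from $(\hat\vartheta,y_{m,a})$ through a Lipschitz extension of the inverse chart. This gives (a). ∎

**Corollary 1.** Suppose that $\mathcal D_\infty(x_0,u_0)=\mathcal X$. For every $\Omega$ there is $c>0$ such that every observer that is asymptotically exact for $\rho_1=\rho_2=\infty$ has $E_\infty(N)\ge c$ for all $N>0$.

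*Proof.* Choose $j$ with $\mathcal D_j(x_0,u_0)=\mathcal X$. Then $W_j$ maps onto $\mathcal X$ near the operating point. So Assumption 4 holds, and Assumption 3 holds along any line in $\ker C$. Apply Theorem 3(ii) with $\beta=1$ for small $N$, and note that $E_\infty$ is nondecreasing. ∎

A generic pair of vector fields is bracket generating [19]. With two or more faults, Corollary 1 therefore describes the typical situation for fields $G(x)$.

**Remark 3.** Every index $k\ge1$ occurs with a sharp law. For $p\ge3$ and $z=\theta$, consider the chained system

$$\dot y_1=f_1,\quad\dot y_2=f_2,\quad\dot y_i=y_{i-1}f_1\ \ (3\le i<p),\quad\dot y_p=y_{p-1}f_1+\theta$$

at the origin. For $j\le p-2$, $\mathcal D_j=\operatorname{span}\{G_1,\partial_2,\dots,\partial_{j+2}\}$. The test fails exactly when $\partial_p\in\mathcal D_j$. So $k=p-2$, and Assumptions 3 and 4 hold at that level.

The exponent is not determined by bracket length. Let $G_1,\dots,G_4$ be the generators of a free nilpotent group of step four, and take $\dot y=\sum_iG_if_i+[[G_1,G_2],[G_3,G_4]]\theta$. The parameter direction needs a bracket of length four, but $k=2$.

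**Remark 4.** The rank hypothesis in Theorem 5 cannot be dropped. For $\dot y=\theta-yf$ at the origin, $k=\infty$. Yet the constant fault $f=\rho$ hides $\theta=\rho N$ behind the output $y\equiv N$.

## V. FAULT RECONSTRUCTION

The instantaneous value of a fault cannot be reconstructed exactly and robustly without bounds, even for $\dot y=f$ [6]. We therefore consider the filtered fault

$$\dot{\bar f}=-\mu\bar f+\mu f,\qquad\mu>0,\tag{17}$$

which is asymptotically within $\sup\|\dot f\|/\mu$ of $f$. Appending $\bar f$ to $z$ gives an extended system of the form (1), with operating value $\bar f=0$.

Let $\mathcal D_j'$ be the span, at the operating point, of the brackets $[X,Y]$ with $X,Y\in\mathcal B_{j-1}$, and put $\mathcal D'_0=\{0\}$. Let $k'$ be the least $j$ with $\mathcal D_0\cap\mathcal D_j'\ne\{0\}$, or $\infty$ if there is none. This is the first level at which oscillating faults can imitate a steady one.

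**Theorem 6.** Let $G(x_0,u_0)$ have full column rank. The extended system has index $\min\{k,k'\}$. If $k'<\infty$, it satisfies Assumption 3 at level $k'$.

*Proof.* The added components of the fault fields are constant, so they vanish from all brackets. At the operating point, level $j$ of the extended flag is

$$\{(Gg+b,\ \mu g):g\in\mathbb R^r,\ b\in\mathcal D_j'\}.$$

It satisfies (H1) exactly when $\mathcal D_j$ does and $\mathcal D_0\cap\mathcal D_j'=\{0\}$. Suppose that this is the case. A vector $(v,\bar v)$ violating (H2) satisfies

$$Cv=0,\qquad(sI-A)v=Gg+b,\qquad(s+\mu)\bar v=\mu g .$$

If $v=0$, then $g=0$ and $\bar v=0$. So $v\neq0$, and $v$ violates (H2) for $\mathcal D_j$. Conversely, any such $v$ extends by $\bar v=\mu g/(s+\mu)$. This proves the formula for the index.

At level $k'$, choose $g\ne0$ and $b$ with $Gg+b=0$. Then $(0,\mu g)$ is the same combination of extended fields at every point $(x_0,\bar f)$. A multiple of it cancels the drift $(0,-\mu\varepsilon g)$ at $\xi_\varepsilon=(x_0,\varepsilon g)$. ∎

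Theorems 4 and 5 thus apply to fault reconstruction, with their rank hypotheses imposed on the extended flag. For faults, involutivity is not enough. If $CG$ is square and invertible, an infinite index forces all brackets to vanish at the operating point.

## VI. APPLICATION TO PEM FUEL CELL SYSTEMS

Consider the air feed model of [1], with its leak $f_1$ and an additional relative change $f_2$ of the cathode inlet orifice constant:

$$\begin{aligned}
\dot x_1&=(c_1+c_8)(1+f_2)(x_4-x_1)-\alpha(x_1)(x_1-c_2)-c_4\theta,\\
\dot x_2&=c_8(1+f_2)(x_4-x_1)-\alpha(x_1)x_2,\\
\dot x_3&=-c_9x_3-c_0c_{10}\big[(x_4/c_{11})^{c_{12}}-1\big]+c_{13}u,\\
\dot x_4&=b(x_4)\big[c_0x_3-c_{16}(1+f_2)(x_4-x_1)-f_1\big].
\end{aligned}\tag{18}$$

The states are the cathode pressure, the nitrogen pressure, the compressor speed and the supply manifold pressure. The output is $y=(x_1,x_4)$, and $\theta$ is the stack current. In this section the $c_i$ are positive model constants, and $\alpha,b$ collect the outlet flow and manifold factors. Take an operating point with $x_4>x_1$, near which $\alpha$ and $b$ are smooth and positive.

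*Leak and unknown current.* This is the problem of [1], with $f_2=0$. The only fault field is $G_1=-b\,\partial_4$, so all brackets vanish and (H1) holds. In (H2), the first three rows give

$$c_4v_\theta=0,\qquad(s+\alpha)v_2=0,\qquad(s+c_9)v_3=0 .$$

Hence $k=k'=\infty$. By Theorems 5 and 6, the states, the current and the filtered leak can be locally reconstructed with noise floor $O(N)$. Neither a fault bound nor a differentiator bound is needed.

*Leak and orifice fault, with known current.* The second fault field is

$$G_2=(x_4-x_1)\big[(c_1+c_8)\partial_1+c_8\partial_2+c_{16}G_1\big],\qquad[G_1,G_2]=-\frac{b}{x_4-x_1}\,G_2 .$$

The matrix $CG$ is invertible and $\mathcal D_\infty=\mathcal D_0$. In (H2), the first row forces the coefficient of $G_2$ to vanish, and the next two give $v=0$. So $k=\infty$, but $k'=1$.

If only $\bar f_1$ is appended, the two fields still span an involutive distribution that passes the test. The states and the filtered leak therefore need no bound. If $\bar f_2$ is appended too, Theorems 4 and 6 show that the optimal noise floor is of order $\rho N$ for $R_0\le\rho\le1/N$ and small $N$.

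Assumption 4 also holds. Indeed, by (H2) the square matrix $\begin{bmatrix}sI-A&G\\C&0\end{bmatrix}$ is nonsingular for $\operatorname{Re}s\ge0$, so $(A,G)$ is stabilizable, and the filter (17) is stable. By Theorem 3(ii), any scheme that asymptotically reconstructs the states and both filtered faults with no bound has a steady noise floor that does not tend to zero with $N$. Prior information, such as the physical range of the orifice fault, must be built into the observer.

## VII. CONCLUSION

Near a regular operating point, the derived flag determines how far a fault bound can be overestimated without loss of accuracy. For fault fields $\omega(y,u)$ and observers with a fixed exponential transient, the limit is of order $N^{1-k}$, and a finite-dimensional sliding mode observer reaches it. The bound can be dropped exactly when the Lie algebra of the fault fields passes Hautus' test. When a steady offset can be masked and the plant is stabilizable, gain adaptation cannot improve the law $\rho N^k$.

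Three questions remain open. Without Assumption 3, the optimal floor in the range $R_0N\le\rho N^k\le1$ is only located between the orders $\sqrt{\rho N^{k+1}}$ and $\rho N^k$. The lower bound for asymptotically exact observers does not cover a test that fails only through zeros with $\operatorname{Re}s>0$. Finally, no upper bound is given at singular points of the flag.

## APPENDIX A: PROOF OF LEMMA 1

The properties (7) are preserved by convex combinations whose weights depend only on $(\bar y,u)$. By a partition of unity, it suffices to construct $\tilde K$ for $(\bar y,u)$ near one point of $\mathcal O$. Suppose first that $d<\infty$.

By (5), each $\mathcal D_j$ with $j<d$ is the graph of $K$ over $C\mathcal D_j$. Choose a smooth local frame $Y_1,\dots,Y_p$ of $\mathbb R^p$, with weights $0\le\ell_1\le\dots\le\ell_p\le d$, such that the fields of weight at most $j$ span $C\mathcal D_j$ for $j<d$. Put $X_i=(Y_i,KY_i)$. Let $X_{p+1},\dots,X_n$ be the coordinate fields of $z$, with weight $d$. By (3) and constant rank,

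$$[X_l,X_j]=\sum_ic_{lj}^iX_i,\qquad c_{lj}^i=0\quad\text{if }\ell_i>\max\{\ell_l,\ell_j\}+1.\tag{19}$$

Introduce canonical coordinates of the second kind,

$$\Psi(s)=e^{s_1X_1}\circ\dots\circ e^{s_nX_n}(\bar y,0).$$

The fields do not depend on $z$, so the last $n-p$ coordinates have the form $z-S(y,\bar y,u)$. Here $S$ is smooth and $\partial_yS(\bar y,\bar y,u)=K(\bar y,u)$.

Write $\partial_{s_m}\Psi=\sum_iJ_{im}X_i$, and let $h=\|s\|$ be small and positive. Then $J=I+O(h)$. The vector $\partial_{s_m}\Psi$ is $X_m$ transported by the flows of $X_{m-1},\dots,X_1$, each for a time at most $h$. All these fields have weight at most $\ell_m$. Along the flow of $X_l$, the components of a transported vector satisfy

$$\dot v_i=-\sum_jc^i_{lj}v_j .$$

Put $n_i=\max\{\ell_i-\ell_m,0\}$. By (19), $c^i_{lj}\neq0$ implies $n_i\le n_j+1$ when $l<m$. The variables $h^{-n_i}v_i$ therefore obey a linear system with coefficients $O(1/h)$. They start at a unit vector and evolve for a time $O(h)$, so they remain bounded. Hence $J_{im}=O(h^{\ell_i-\ell_m})$ whenever $\ell_i>\ell_m$.

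Let $\Delta=\operatorname{diag}(h^{\ell_i})$. Then $\Delta^{-1}J\Delta$ is a bounded unit lower triangular matrix plus $O(h)$, so its inverse is bounded. Thus

$$ds_i(X_m)=(J^{-1})_{im}=O(h^{\ell_i-\ell_m}).$$

Take $i>p$ and $\ell_m=0$, at points where $s_{p+1}=\dots=s_n=0$. There $h$ is comparable to $\|y-\bar y\|$, and we obtain

$$(K-\partial_yS)\,\Pi=O(\|y-\bar y\|^d),\tag{20}$$

where $\Pi(y,u)$ is the orthogonal projector onto the range of $\omega_1$. Define

$$\tilde K=\partial_yS+(K-\partial_yS)\Pi .$$

The two identities in (7) follow at once. The term $\partial_yS$ has zero curl. The other term is smooth and satisfies (20), so its $y$ derivative is $O(\|y-\bar y\|^{d-1})$ by Taylor's formula.

For $d=\infty$, order the frame so that its first fields span $\mathcal D_\infty$. Their flows preserve $\mathcal D_\infty$, so the corresponding vectors $\partial_{s_m}\Psi$ span it. The function $z-S$ is then constant along $\mathcal D_\infty$, and $\tilde K=\partial_yS$ satisfies (7) with zero curl. ∎

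## APPENDIX B: PROOF OF LEMMA 2

Cut off $F$ and $G$ outside a ball about the origin, so that all their derivatives are bounded. The trajectories constructed below stay inside this ball. For maps of $\mathbb R^n$, the symbol $O(h^i)$ refers to each fixed $C^m$ norm as $h\to0$. Only finitely many values of $m$ are needed.

*Step 1: words.* A *letter* is a flow $e^{\sigma G_i}$ with $|\sigma|\le h$. A *word* is a sequence of letters, identified with their composition. We claim that for $X\in\mathcal B_j$ and $|g|\le1$ there is a word with $O(h^{-j})$ letters that equals

$$\mathrm{id}+hgX+O(h^2),$$

and all of whose initial segments are $\mathrm{id}+O(h)$, uniformly in $g$.

For $j=0$, one letter suffices. Let $X=[Y,Z]$ with $Y,Z\in\mathcal B_{j-1}$. By induction there are words $U=\mathrm{id}+h\tilde Y$ and $V=\mathrm{id}+h\tilde Z$, with $\tilde Y=gY+O(h)$ and $\tilde Z=Z+O(h)$. Reversing a word and changing its signs gives its exact inverse, whose initial segments are again $\mathrm{id}+O(h)$. Now

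$$V\circ U-U\circ V=h(\tilde Z\circ U-\tilde Z)-h(\tilde Y\circ V-\tilde Y)=h^2gX+O(h^3).$$

It follows that

$$\Lambda=(U\circ V)^{-1}\circ V\circ U=\mathrm{id}+h^2\tilde X,\qquad\tilde X=gX+O(h).$$

The iterates satisfy $\Lambda^i=\mathrm{id}+h^2\sum_{l<i}\tilde X\circ\Lambda^l$. As long as $\|\Lambda^l-\mathrm{id}\|_{C^m}\le1$, the summands are uniformly bounded in $C^m$. Induction on $i$ gives $\Lambda^i=\mathrm{id}+O(h)$ for $i\le1/h$. Every summand is then $gX+O(h)$, and $\Lambda^{1/h}$ is the required word. The number of letters has grown by a factor of at most $4/h$, which proves the claim.

By concatenation, for every vector $g$ with $\|g\|\le1$ there is such a word equal to $\mathrm{id}+hWg+O(h^2)$.

*Step 2: the fault.* Put $\tau=h/((\gamma_1+1)\varepsilon)\le1/R$, $t_i=i\tau$ and $e_i=x(t_i)-\xi(t_i)$. For finite $T$, let $H=0$. For $T=\infty$, choose $H$ so that $A+W(0)H$ is Hurwitz on $\mathcal X$. On $[t_i,t_{i+1}]$, execute the word with

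$$hg=\int_{t_i}^{t_{i+1}}w\,dt+\tau He_i .$$

This gives $\|g\|\le1$ as long as

$$(1+\|H\|)\,\|e_i\|\le\varepsilon .\tag{21}$$

Give each letter an equal subinterval, whose length is at least $c\tau h^j$. Realize the letter by a rescaled smooth bump of integral $\sigma$ in the corresponding component of $f$. Then $\|f\|\le\gamma h/(\tau h^j)$ and $\|\dot f\|\le\gamma h/(\tau h^j)^2$, which are the bounds in (16).

*Step 3: the error.* Assume (21) at step $i$. Let $\Phi_t=\mathrm{id}+O(h)$ be the flow of $\dot x=G(x)f(t)$ from time $t_i$, and write $x(t)=\Phi_t(q(t))$. Then

$$\dot q=(\partial\Phi_t(q))^{-1}F(x)=F(x)+O(h).$$

Since $F(0)=0$, Gronwall's inequality gives $x=O(\varepsilon)$ during the step. As $\tau\varepsilon\le h$, each of $x,q,\xi$ moves by $O(h)$ during the step. At its end,

$$x(t_{i+1})=x(t_i)+\int_{t_i}^{t_{i+1}}F(x)\,dt+hW(q(t_{i+1}))g+O(h^2+h\tau).$$

Subtract the integrated form of (15). Within the step,

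$$F(x)-F(\xi)=Ae_i+O(\varepsilon\|e_i\|+h),\qquad W(q(t_{i+1}))-W(\xi)=O(\|e_i\|+h).$$

Also $W(q)=W(0)+O(\varepsilon)$ and $h^2=O(h\tau)$. Hence

$$e_{i+1}=e_i+\tau\big(A+W(0)H\big)e_i+O(\tau\varepsilon\|e_i\|+\tau h),\qquad e_0=0,\tag{22}$$

with constants independent of $R$.

For finite $T$, the discrete Gronwall inequality gives $\|e_i\|\le\gamma h$. For $T=\infty$, note that $e_i\in\mathcal X$, because $\dot x$ and $\dot\xi$ lie in $\mathcal X$. For large $R$, in a Lyapunov norm on $\mathcal X$, (22) gives $\|e_{i+1}\|\le(1-c\tau)\|e_i\|+\gamma\tau h$. Again $\|e_i\|\le\gamma h$.

Since $h\le\varepsilon/R$, a large $R$ ensures (21) at the next step, which closes the induction. Between the times $t_i$, the error changes by $O(h)$. This proves (16). ∎
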